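\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wt}{\widetilde}

\title{A sharp horizon for utility maximization\\ under endogenous pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
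We consider a large investor who trades with a market maker whose quotes come from a $g$-expectation with convex driver, in the model of Nguyen and Stadje. As in their existence theorem, the endowment is bounded and the set of attainable exposures has convex closure. The utility is any $C^3$ function on the real line with $U'>0>U''$. From the driver and the tails of $U'$ we compute an explicit horizon $T^*\in[0,\infty]$. The coupled forward-backward stochastic differential equation (FBSDE) of the problem has an integrable solution whenever $T<T^*$. In every model with constant coefficients, there is neither an integrable solution nor an optimal strategy for $T>T^*$. In these models, integrable solutions exist for all utilities if and only if the driver passes an integral test. The test is sufficient for random coefficients as well, and is much weaker than quadratic growth. Under any one of four further conditions on the driver or the utility, the solution constructed for $T<T^*$ gives the unique optimal exposure.
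\end{abstract}

\section{Introduction}

This paper studies when the optimality system of a large investor with permanent, endogenous price impact can be solved. We use the model of Nguyen and Stadje \cite{NS}. A market maker evaluates her inventory by a $g$-expectation and quotes indifference prices. The drift of the investor's wealth is then a concave function of her exposure to the Brownian noise. Nguyen and Stadje describe optimal trading by a fully coupled FBSDE. Assuming that the attainable exposures have convex closure, they solve this FBSDE in three cases \cite[Theorem 3.14]{NS}. In the first, $g$ grows at least quadratically and $U'$ satisfies a growth bound. In the second, there is no endowment and $U$ is a quadratic-type utility with a satiation point. In the third, $U$ is exponential.

We keep the convexity assumption and ask what is really required of the pair $(g,U)$, for $U\in C^3(\R)$ with $U'>0>U''$ and a bounded endowment. Let $r\rho(r)$ be the largest drift that an exposure of size at most $r$ can earn. Thus $\rho(r)$ is the best Sharpe ratio available at scale $r$. The answer is governed by
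\[
\Lambda(x)=\int_1^x\rho(r)^2\,\frac{\mathrm{d}r}{r},
\qquad
T^*=\liminf_{|x|\to\infty}\frac{(\log U'(x))^2}{2\Lambda(|x|)},
\]
with the convention that $T^*=\infty$ if $\Lambda(\infty)<\infty$.

Our contributions are the following.
a) For $T<T^*$ the FBSDE has an integrable solution, in the sense of Definition \ref{def:sol} (Theorem \ref{th:exist}). The coefficients may be random and the market incomplete.
b) If the coefficients are constant and $T>T^*$, there is no integrable solution and no optimal strategy (Theorem \ref{th:sharp}). In particular, the constant $2$ in the formula is exact.
c) The test $\Lambda(\infty)<\infty$ gives an integrable solution for every utility, and for constant coefficients it is also necessary for this (Corollary \ref{cor:test}). It replaces both the quadratic growth of $g$ and the growth bound on $U'$ in \cite{NS}. Every driver that is bounded below passes the test, as do some drivers that decrease almost linearly.
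d) Under any one of four additional conditions, the solution in a) is the unique optimizer. The admissible class contains the square-integrable exposures of finite expected utility and has the same value. For instance, if $U'$ decays and grows at least like a power, then there is a unique optimizer for every driver and every horizon (Corollary \ref{cor:power}).
e) We identify exactly which solutions of the FBSDE are optimal, with no bound on the risk aversion and no higher moment of the marginal utility (Theorem \ref{th:char}).

These results contain the first and third cases of \cite[Theorem 3.14]{NS}. The second case concerns utilities that are eventually constant, which we do not treat.

The pricing model comes from Fukasawa and Stadje \cite{FS} and is related to that of Bank and Kramkov \cite{BK}. Anthropelos, Robertson and Spiliopoulos \cite{ARS} study optimal investment against exponential market makers, and show that the set of exposures need be neither closed nor convex. Without price impact, the FBSDE is due to Horst et al.\ \cite{HHIRZ}, following the treatment of exponential utility in \cite{HIM}. Fromm and Imkeller \cite{FI} solve it in a Markovian setting, for a class of utilities whose risk aversion is bounded and bounded away from zero.

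In frictionless markets, existence is usually derived from conditions on the asymptotic elasticity \cite{KS99,Sch} or from related growth conditions \cite{Ra}. For utilities on the half-line, Kramkov and Schachermayer \cite{KS03} replace these by finiteness of the dual value. Guasoni and R\'asonyi \cite{GR} obtain existence for very general utilities from superlinear costs on the trading rate. Here the cost depends on the position, and it may be linear or negative. We are not aware of an earlier formula for a critical horizon in this setting.

Several of our tools are classical. The dual penalty given by the conjugate of the drift goes back to Cvitani\'c and Karatzas \cite{CK} and Cuoco and Cvitani\'c \cite{CC}. We find a dual minimizer by Fenchel duality in $L^\infty$, as in Bellini and Frittelli \cite{BF}. We approximate by strategies with bounded losses as in \cite{Sch}, and pass to convex combinations as in \cite{DS}. The main new ingredients are a supersolution of the Bellman equation that works for all $T<T^*$, a pathwise bound on maximizing sequences derived from it, and a feedback strategy that shows sharpness.

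Section \ref{sec:model} describes the model and the admissible strategies. Section \ref{sec:fbsde} states the results and gives examples, and Section \ref{sec:concl} concludes. The proofs are collected in the appendix.

\section{The model setting}\label{sec:model}

\subsection{Trading with permanent market impact}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, and let $(\cF_t)$ be its augmented filtration. We write $\E_t$ for $\E[\,\cdot\,|\cF_t]$. All processes are progressively measurable.

We recall the structure of the model in \cite[Section 2]{NS}. The market maker has endowment $H_{\mathrm M}$ and a driver $g(t,z)$ that is convex in $z$ and locally Lipschitz, uniformly in $(t,\omega)$. The securities pay $S$ at time $T$. Let $\cZ^y$ be the integrand in the $g$-expectation of $H_{\mathrm M}-yS$. Under the assumptions of \cite{NS}, $y\mapsto\cZ^y_t$ is continuous and $\cZ^0$ is bounded. An investor who holds $\theta_t$ securities has the \emph{exposure} $\pi_t=\cZ_t^{\theta_t}-\cZ_t^0$ and the wealth
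\begin{equation}\label{eq:wealth}
X^\pi_t=x_0-\int_0^tG(s,\pi_s)\dd s+\int_0^t\pi_s\dd W_s .
\end{equation}
Here, with $A_t$ denoting the closure of $\{\cZ_t^y:y\in\R^n\}$,
\begin{equation}\label{eq:G}
G(t,\pi)=\begin{cases}g(t,\cZ^0_t+\pi)-g(t,\cZ^0_t)&\text{if }\cZ^0_t+\pi\in A_t,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
We use only \eqref{eq:wealth} and the following condition.

\medskip\noindent\textbf{Assumption (G).} \emph{The function $G:[0,T]\times\Omega\times\R^d\to(-\infty,\infty]$ is a convex normal integrand for the progressive $\sigma$-field, and $G(t,0)=0$. There are a process $\eta$ and a constant $\kappa>0$ such that $|\eta|\le\kappa$ and $G(t,\pi)\ge-\eta_t\cdot\pi$ for all $\pi$.}

\medskip
A convex normal integrand is a function whose epigraph in $\pi$ is a measurable closed convex set \cite[Chapter 14]{RW}. The function \eqref{eq:G} satisfies (G) whenever $A_t$ is convex, which is the content of hypothesis (H0) in \cite{NS}. One takes for $-\eta_t$ a measurable subgradient of $g(t,\cdot)$ at $\cZ_t^0$. We say that the model has \emph{constant coefficients} if $G$ does not depend on $(t,\omega)$.

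A \emph{strategy} is a process $\pi$ with $\int_0^T(|\pi_t|^2+|G(t,\pi_t)|)\dd t<\infty$ a.s. As in \cite[Theorems 3.6 and 3.14]{NS}, we therefore work with exposures in the closed set $A_t-\cZ^0_t$. By measurable selection, $\pi$ comes from a holding $\theta$ exactly when $\cZ^0_t+\pi_t$ lies in the image of $y\mapsto\cZ_t^y$ a.e. This is automatic when that image is closed.

\subsection{Expected utility maximization}

\noindent\textbf{Assumption (U).} \emph{The utility $U\in C^3(\R)$ satisfies $U'>0>U''$. The investor's endowment $H$ is bounded and $\cF_T$-measurable.}

\medskip
Assumptions (G) and (U) are in force throughout. We normalize $U(0)=0$ and put
\[
a=U'(\infty),\qquad b=U'(-\infty),\qquad h=\|H\|_\infty,\qquad \Phi(z)=-U(-z)\quad(z\ge0).
\]
Let $I:(a,b)\to\R$ be the inverse of $U'$. The \emph{Inada conditions} are $a=0$ and $b=\infty$. We impose them only where stated.

A strategy $\pi$ is \emph{admissible}, written $\pi\in\cA$, if $\E[U(X_T^\pi+H)^-]<\infty$ and
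\begin{equation}\label{eq:adm}
\liminf_{z\to\infty}\ \Phi(\lambda z)\,\P\Big(\min_{t\le T}X^\pi_t\le-z\Big)=0\quad\text{for some }\lambda>0 .
\end{equation}
Condition \eqref{eq:adm} excludes doubling strategies, in the spirit of the tail criterion of \cite{AGY}. The investor's problem is
\begin{equation}\label{eq:problem}
u=\sup_{\pi\in\cA}\E[U(X_T^\pi+H)].
\end{equation}
We call $\pi\in\cA$ \emph{optimal} if $u<\infty$ and $\pi$ attains $u$.

Let $\cA_b$ be the set of strategies with uniformly bounded wealth. Let $\cA_2$ be the set of strategies with $\E\int_0^T|\pi_t|^2\dd t<\infty$ and $\E[U(X_T^\pi+H)^-]<\infty$. The problem in \cite[Theorem 3.6]{NS} is the maximization over $\cA_2$. Enlarging this class to $\cA$ does not change the value.

\begin{proposition}\label{pr:classes}
We have $\cA_b\subset\cA_2\subset\cA$, and the supremum of the expected utility is the same over all three sets.
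\end{proposition}

\section{An FBSDE approach}\label{sec:fbsde}

We first recall the FBSDE and characterize the solutions that are optimal. We then introduce the critical horizon, compute it in examples, and state the existence results.

\subsection{Background: the system and its solutions}

Let $G^*(t,q)=\sup_\pi\{q\cdot\pi-G(t,\pi)\}\ge0$, and let $\partial G$ be the subdifferential in $\pi$. For $p\in\R$ and $m\in\R^d$, let $\cH(t,p,m)$ be the unique maximizer of
\[
\pi\mapsto-U'(p)G(t,\pi)+\tfrac12U''(p)|\pi+m|^2 .
\]
Equivalently, it is the unique $\pi$ with $U''(p)(\pi+m)\in U'(p)\,\partial G(t,\pi)$. In terms of exposures, the FBSDE of \cite{NS} reads
\begin{equation}\label{eq:FBSDE}
\left\{\begin{aligned}
X_t&=x_0-\int_0^tG(s,\pi_s)\dd s+\int_0^t\pi_s\dd W_s,\qquad \pi_s=\cH(s,X_s+\zeta_s,M_s),\\
\zeta_t&=H+\int_t^T\Big(\frac12\frac{U'''}{U''}(X_s+\zeta_s)\,|\pi_s+M_s|^2-G(s,\pi_s)\Big)\dd s-\int_t^TM_s\dd W_s .
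\end{aligned}\right.
\end{equation}
In a solution $(X,\zeta,M)$, the processes $X$ and $\zeta$ are continuous, $\pi$ is a strategy, and $\int_0^T|M_t|^2\dd t<\infty$ a.s. Put $R=U'(X+\zeta)$ and $q=\frac{U''}{U'}(X+\zeta)(\pi+M)$. It\^o's formula gives
\begin{equation}\label{eq:foc}
\mathrm{d}R_t=R_tq_t\dd W_t,\qquad R_T=U'(X_T^\pi+H),\qquad q_t\in\partial G(t,\pi_t)\quad \mathrm{d}\P\times\mathrm{d}t\text{-a.e.}
\end{equation}
Conversely, suppose that a strategy $\pi$ and an $(a,b)$-valued local martingale $R$ satisfy \eqref{eq:foc}. It\^o's formula for $I(R)$ then shows that
\begin{equation}\label{eq:triple}
X=X^\pi,\qquad\zeta=I(R)-X,\qquad M=\frac{U'}{U''}(I(R))\,q-\pi
\end{equation}
solve \eqref{eq:FBSDE}. When $R$ is a martingale, we define $\Q$ by $\mathrm{d}\Q/\mathrm{d}\P=R_T/R_0$ and put $W^\Q=W-\int_0^\cdot q_t\dd t$.

\begin{definition}\label{def:sol}
A solution of \eqref{eq:FBSDE} is \emph{integrable} if $R$ is a martingale and
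\[
\E\Big[|U(X_T+H)|+R_T|X_T|+R_T\int_0^TG^*(t,q_t)\dd t\Big]<\infty .
\]
It is \emph{regular} if, in addition, $\pi\in\cA$ and $\int\pi\dd W^\Q$ is a $\Q$-martingale.
\end{definition}

\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{th:char}
A strategy is optimal for \eqref{eq:problem} if and only if it is the strategy $\pi$ of a regular solution of \eqref{eq:FBSDE}. There is at most one regular solution.
\end{theorem}

\begin{remark}
The necessary condition in \cite[Theorems 3.2 and 3.4]{NS} assumes $R_T\in L^{1+\varepsilon}$, although it does not require convexity of $A_t$. The sufficient condition in \cite[Theorem 3.6]{NS} assumes, among other things, that $R_T\in L^2$ and that $U'/U''$ is bounded. In the convex case, Theorem \ref{th:char} gives a single condition that is both necessary and sufficient.
\end{remark}

\subsection{The critical horizon and examples}

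For $r>0$ and $x\ge1$ define
\[
\phi(r)=\operatorname*{ess\,sup}_{(t,\omega)}\ \sup_{|\pi|\le r}\big(-G(t,\omega,\pi)\big),\qquad
\rho(r)=\frac{\phi(r)}r,\qquad
\Lambda(x)=\int_1^x\rho(r)^2\,\frac{\mathrm{d}r}r,
\]
and put $\phi(0)=0$. For fixed $(t,\omega)$, the inner supremum is concave and nondecreasing in $r$, and it lies in $[0,\kappa r]$. Hence $\phi$ is nondecreasing, $\rho$ is nonincreasing, and $0\le\rho\le\kappa$. It follows that both functions are continuous. Outside one null set we have $-G(t,\pi)\le\phi(|\pi|)$ for all $\pi$. The \emph{critical horizon} is
\begin{equation}\label{eq:Tstar}
T^*=\begin{cases}\infty&\text{if }\Lambda(\infty)<\infty,\\[1mm]
\displaystyle\liminf_{|x|\to\infty}\frac{(\log U'(x))^2}{2\Lambda(|x|)}&\text{if }\Lambda(\infty)=\infty .\end{cases}
\end{equation}
It depends on neither $x_0$ nor $H$.

\begin{example}
If $g$ is bounded below, then $\phi$ is bounded and $T^*=\infty$ for every $U$. This covers $g(t,z)=|z|^p-\mu_t\cdot z$ with $1<p\le2$ and $\mu$ bounded. It also covers the coherent driver $g(t,z)=\delta|z|-\mu_t\cdot z$ with $|\mu|\le\delta$. More generally, $\Lambda(\infty)<\infty$ whenever
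\[
G(t,\pi)\ge-\frac{C|\pi|}{(\log(e+|\pi|))^{\alpha}}\qquad\text{for some }\alpha>\tfrac12 .
\]
\end{example}

\begin{example}
Let $d=n=1$, $S=W_T$ and $H_{\mathrm M}=0$. Let $g=g(z)$ be smooth, convex and Lipschitz, with $g(0)=0$. Then $\cZ^y=y$ and $G=g$, so the coefficients are constant.

If $g(z)=-\delta z$ with $\delta>0$, there is no price impact and $\Lambda(x)=\delta^2\log x$. In this special case, \eqref{eq:Tstar} reflects the lognormal tails of the state price density.

If $g(z)=-\delta z/\sqrt{\log z}$ for large $z$, then $\Lambda(x)\sim\delta^2\log\log x$. The exponent $\alpha=\frac12$ therefore fails the test. A utility with $|\log U'(x)|\sim c\sqrt{\log\log|x|}$ has $T^*=c^2/(2\delta^2)$.
\end{example}

\subsection{Existence results for the coupled FBSDE}

\begin{theorem}\label{th:exist}
Suppose that $T<T^*$.
\begin{enumerate}
\item[(a)] The value $u$ is finite, and \eqref{eq:FBSDE} has an integrable solution $(X,\zeta,M)$ such that $X_T^{\pi^n}\to X_T$ in probability for every maximizing sequence $(\pi^n)$ in $\cA$.
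\item[(b)] This solution is regular, and its strategy $\pi$ is the unique optimal strategy, in each of the following cases:
\begin{enumerate}
\item[(i)] $G(t,z)\ge c|z|^2-C$ for all $z$, with constants $c,C>0$;
\item[(ii)] $\Lambda(\infty)<\infty$ and $U$ satisfies the Inada conditions;
\item[(iii)] $U'(\infty)=0$, and $U(-z)/z^p\to-\infty$ as $z\to\infty$ for some $p>1$;
\item[(iv)] $-U''/U'\ge\gamma$ for a constant $\gamma>0$.
\end{enumerate}
\item[(c)] In cases (i) and (iv), $\pi\in\cA_2$.
\end{enumerate}
In cases (i), (ii) and (iv) the assumption $T<T^*$ is automatic, because $T^*=\infty$.
\end{theorem}

The horizon cannot be improved in any model with constant coefficients.

\begin{theorem}\label{th:sharp}
Suppose that the coefficients are constant and $T>T^*$. Then $u=U(\infty)$ for every $x_0$ and every bounded $H$. There is no optimal strategy, and \eqref{eq:FBSDE} has no integrable solution.
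\end{theorem}

We record two consequences. The first concerns all utilities, and the second all drivers.

\begin{corollary}\label{cor:test}
Suppose that
\begin{equation}\label{eq:test}
\int_1^\infty\frac{\phi(r)^2}{r^3}\dd r<\infty .
\end{equation}
Then \eqref{eq:FBSDE} has an integrable solution for every $U$, and there is a unique optimal strategy for every $U$ that satisfies the Inada conditions.

If the coefficients are constant and \eqref{eq:test} fails, there is a utility satisfying the Inada conditions for which, at every horizon $T>0$, there is neither an integrable solution nor an optimal strategy.
\end{corollary}

\begin{corollary}\label{cor:power}
Suppose that $U'(x)\le x^{-\varepsilon}$ and $U'(-x)\ge x^\varepsilon$ for some $\varepsilon>0$ and all large $x$. Then, for every $T$ and every $G$ satisfying (G), there is exactly one regular solution of \eqref{eq:FBSDE} and exactly one optimal strategy.
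\end{corollary}

\begin{remark}
In cases (ii) and (iii) we do not assert that $\pi$ is square-integrable. By Proposition \ref{pr:classes} and uniqueness, the problem over $\cA_2$ has a solution if and only if it is. Outside the cases (i)--(iv), we do not assert that the solution in part (a) is regular.
\end{remark}

\section{Conclusion}\label{sec:concl}

We studied utility maximization under endogenous pricing when the attainable exposures have convex closure. The FBSDE has an integrable solution before the explicit horizon $T^*$. For constant coefficients it has none after $T^*$, and the test \eqref{eq:test} describes exactly the drivers that work for all utilities. We have not decided the case $T=T^*$. For random coefficients, $T^*$ is computed from the best Sharpe ratio over all times and states, and we prove only that $T<T^*$ is sufficient.

\appendix

\section{Duality and proofs of Section \ref{sec:model}}

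The constant $C$ may change from line to line. To stop a strategy means to set it equal to zero from then on. For a strategy with wealth $X$, and for $z>|x_0|$, we write
\[
\xi=(X_T+H)^-,\qquad B_z=\Big\{\min_{t\le T}X_t\le-z\Big\},\qquad\sigma_z=\inf\{t:X_t\le-z\}\wedge T .
\]
Thus $U(X_T+H)^-=\Phi(\xi)$, and $\P(B_z)\to0$ as $z\to\infty$.

Define $\Q^0$ by $\mathrm{d}\Q^0/\mathrm{d}\P=\mathcal E(-\int\eta\dd W)_T$, and let $\E^0$ denote expectation under $\Q^0$. By (G),
\begin{equation}\label{eq:Q0}
X=x_0+N^0-K^0,\qquad N^0=\int\pi\,(\mathrm{d}W+\eta\dd t),\qquad K^0=\int\big(G(t,\pi_t)+\eta_t\cdot\pi_t\big)\dd t,
\end{equation}
where $N^0$ is a $\Q^0$-local martingale and $K^0$ is nondecreasing. Since $\eta$ is bounded, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E^0_t[\chi]\le C_p\,\E_t[\chi^p]^{1/p}\qquad\text{for }\chi\ge0,\ p>1 .
\end{equation}
The same holds at stopping times.

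\begin{lemma}\label{le:tail}
Let $\pi$ be a strategy with $\E[\Phi(\xi)]<\infty$. Suppose that, for some $p\ge1$ and $C>0$, we have $\Phi(z)/z^p\to\infty$ and
\[
X_t\ge-C\big(1+\E_t[\xi^p]^{1/p}\big),\qquad t\le T .
\]
Then $\pi\in\cA$.
\end{lemma}

\begin{proof}
Both sides are continuous in $t$, so the inequality also holds at $\sigma_z$. For large $z$ it gives
\[
\E[\xi^p\mathbf 1_{B_z}]\ge\Big(\frac{z}{2C}\Big)^p\P(B_z).
\]
Let $s_j$ minimize $\Phi(s)/s^p$ over $[j,\infty)$. Then $\Phi(s)\ge\Phi(s_j)\big((s/s_j)^p-1\big)$ for all $s\ge0$. With $z_j=4Cs_j$ we obtain
\[
\E[\Phi(\xi)\mathbf 1_{B_{z_j}}]\ge(2^p-1)\,\Phi(s_j)\,\P(B_{z_j}).
\]
The left side tends to zero. Hence \eqref{eq:adm} holds with $\lambda=1/(4C)$.
\end{proof}

Let $\wt U(y)=\sup_x\{U(x)-xy\}\ge0$. For $Y\in L^1_+(\cF_T)$ put
\[
\alpha(Y)=\sup_{\pi\in\cA_b}\E[Y(X_T^\pi-x_0)]\ge0,\qquad
J(Y)=\E[\wt U(Y)+Y(x_0+H)]+\alpha(Y).
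\]
Let $u_b$ be the supremum of the expected utility over $\cA_b$. By the definitions, $u_b\le J(Y)$ for every $Y$.

\begin{lemma}\label{le:dual}
If $u_b<\infty$, then $J(Y)=u_b$ for some $Y\in L^1_+$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of $\chi\in L^\infty$ such that $\chi\le X^\pi_T-x_0$ for some $\pi\in\cA_b$. This set is convex. Indeed, the wealth of a convex combination of two strategies in $\cA_b$ dominates the same combination of their wealths. If we stop it at a level above both bounds, it becomes bounded and still dominates.

The functional $F(\chi)=\E[U(x_0+H+\chi)]$ is finite, concave and continuous on $L^\infty$. By the Fenchel--Rockafellar theorem \cite[Theorem 1.12]{Br}, there is $\nu\in(L^\infty)^*$ with
\[
u_b=\sup_{\mathcal C}F=\sup_{\chi\in L^\infty}\{F(\chi)-\nu(\chi)\}+\sup_{\chi\in\mathcal C}\nu(\chi).
\]
The two terms on the right are at least $F(0)$ and $0$, so both are finite. As $-L^\infty_+\subset\mathcal C$, we get $\nu\ge0$. Testing the first term with $\chi=-k\mathbf 1_B$ gives
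\[
\limsup_{\P(B)\to0}\nu(\mathbf 1_B)\le\frac{u_b-F(0)}k\qquad\text{for every }k\ge1 .
\]
Hence $\nu$ has a density $Y\in L^1_+$, and the second term equals $\alpha(Y)$. The first term is at most $\E[\wt U(Y)+Y(x_0+H)]$. To see that equality holds, choose $x_0+H+\chi$ to maximize $U(x)-xY$ over $[-k,k]$, and use monotone convergence.
\end{proof}

For a strictly positive $Y\in L^1$, let $R_t=\E_t[Y]$. Write $\mathrm{d}R=Rq\dd W$, define $\Q$ and $W^\Q$ as before, and put $L_t=\int_0^tG^*(s,q_s)\dd s$. If $L_T<\infty$ a.s., the wealth of any strategy can be written as
\begin{equation}\label{eq:decomp}
X=x_0+N+L-K,\qquad N=\int\pi\dd W^\Q,\qquad K=\int\big(G(t,\pi_t)+G^*(t,q_t)-q_t\cdot\pi_t\big)\dd t .
\end{equation}
The processes $L$ and $K$ are nondecreasing. Moreover, $K_T=0$ if and only if $q_t\in\partial G(t,\pi_t)$ a.e. For any $Y\in L^1_+$ we also put
\[
D=\wt U(Y)+Y(X_T+H)-U(X_T+H)\ge0 .
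\]
This variable vanishes exactly when $Y=U'(X_T+H)$.

\begin{lemma}\label{le:gap}
Let $Y\in L^1_+$.
\begin{enumerate}
\item[(a)] If $Y>0$, then $\alpha(Y)=\E[YL_T]$.
\item[(b)] If $J(Y)<\infty$ and $\pi\in\cA$, then $YX_T$ and $U(X_T+H)$ are integrable, and
\[
\E[U(X_T+H)]+\E[D]\le J(Y).
\]
\item[(c)] If $Y>0$ in (b), then $K_T,N_T\in L^1(\Q)$ and
\begin{equation}\label{eq:gap}
J(Y)-\E[U(X_T+H)]=\E[D]+\E[YK_T]-\E[YN_T].
\end{equation}
Moreover, $\E[YN_T]\le0$, with equality if and only if $N$ is a $\Q$-martingale. Equality holds for all $\pi\in\cA_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\E[YL_T]<\infty$ and $\pi\in\cA_b$. By \eqref{eq:decomp}, $N\ge-C-L_T$, so $N$ is a $\Q$-supermartingale. Hence $\E[Y(X_T-x_0)]\le\E[YL_T]$. This proves $\alpha(Y)\le\E[YL_T]$.

For the converse, choose a measurable maximizer $\pi^k_t$ of $q_t\cdot\pi-G(t,\pi)$ over $|\pi|\le k$ \cite[Theorem 14.37]{RW}. The maximum $l_t^k$ lies in $[0,k(|q_t|+\kappa)]$ and increases to $G^*(t,q_t)$ as $k\to\infty$. Thus $\pi^k$ is a strategy, with wealth $x_0+\int\pi^k\dd W^\Q+\int l^k\dd t$. Stop it at the first time $\tau_m$ at which the wealth leaves $[-m,m]$. Since $\pi^k$ is bounded, $\alpha(Y)\ge\E[Y\int_0^{\tau_m\wedge T}l_t^k\dd t]$. Now let $m\to\infty$ and then $k\to\infty$.

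(b) We have $\lambda zY\le\wt U(Y)+\Phi(\lambda z)$. By \eqref{eq:adm}, there are therefore $z_j\to\infty$ with
\begin{equation}\label{eq:nodefect}
z_j\,\E[Y\mathbf 1_{B_{z_j}}]\to0 .
\end{equation}
Stop $\pi$ at $\sigma_z$ or when the wealth reaches an upper level, and let this level tend to infinity. Fatou's lemma gives $\E[Y(X_{\sigma_z}-x_0)]\le\alpha(Y)$. Here $X_{\sigma_z}=X_T\mathbf 1_{B_z^c}-z\mathbf 1_{B_z}$, and $YX_T^-$ is integrable because $Y\xi\le\wt U(Y)+\Phi(\xi)$. By \eqref{eq:nodefect} and monotone convergence, $YX_T$ is integrable and
\begin{equation}\label{eq:L1}
YX_{\sigma_{z_j}}\to YX_T\quad\text{in }L^1 .
\end{equation}
Hence $\E[Y(X_T-x_0)]\le\alpha(Y)$, and (b) follows from the definition of $D$.

(c) The process $N$ stopped at $\sigma_z$ is bounded below by $-z-x_0-L_T$, so it is a $\Q$-supermartingale. Thus $\E^\Q[K_{\sigma_z}]\le\E^\Q[x_0+L_T-X_{\sigma_z}]$. By \eqref{eq:L1}, $K_T\in L^1(\Q)$ and $N_{\sigma_{z_j}}\to N_T$ in $L^1(\Q)$. It follows that $N_t\ge\E^\Q_t[N_T]$ for all $t$.

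The difference $N_t-\E_t^\Q[N_T]$ is a nonnegative local martingale with initial value $-\E^\Q[N_T]$. It vanishes identically if and only if this initial value is zero. For $\pi\in\cA_b$ we have $|N|\le C+L_T+K_T$, so $N$ is a martingale. Finally, \eqref{eq:gap} follows from (a) and \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:classes}]
The drift of $e^{-X}$ is
\[
e^{-X}\big(G(t,\pi)+\tfrac12|\pi|^2\big)\ge e^{-X}\big(\tfrac14|\pi|^2-\kappa^2\big).
\]
If $X$ is bounded, localization gives $\E\int_0^T|\pi_t|^2\dd t<\infty$. Hence $\cA_b\subset\cA_2$.

Let $\pi\in\cA_2$. Then $N^\sharp=\sup_t|N^0_t|$ belongs to $L^2(\P)\subset L^1(\Q^0)$. So $N^0$ is a $\Q^0$-martingale, and \eqref{eq:Q0} gives
\begin{equation}\label{eq:lower}
X_t\ge-h-\E^0_t[\xi].
\end{equation}
If $\Phi(z)/z^2\to\infty$, then $\pi\in\cA$ by \eqref{eq:holder} and Lemma \ref{le:tail}. Otherwise there are $s_j\to\infty$ with $\Phi(s_j)\le Cs_j^2$. On $B_{4s}$ we have $X_T\le-4s+2N^\sharp$. Hence $B_{4s}\subset\{N^\sharp\ge s\}\cup\{\xi\ge s\}$ for large $s$, and
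\[
\Phi(s_j)\P(B_{4s_j})\le C\,\E\big[(N^\sharp)^2\mathbf 1_{\{N^\sharp\ge s_j\}}\big]+\E\big[\Phi(\xi)\mathbf 1_{\{\xi\ge s_j\}}\big]\to0 .
\]
Thus $\cA_2\subset\cA$. If $u_b<\infty$, Lemmas \ref{le:dual} and \ref{le:gap}(b) give $u\le u_b$. If $u_b=\infty$, all three suprema are infinite.
\end{proof}

\section{Proofs of Section \ref{sec:fbsde}}

For an integrable solution, $\wt U(R_T)=U(X_T+H)-R_T(X_T+H)$ is integrable. Together with Lemma \ref{le:gap}(a), this shows that
\begin{equation}\label{eq:Jfinite}
J(R_T)<\infty\qquad\text{for every integrable solution.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:char}]
Let $\pi$ be optimal, and take $Y$ with $J(Y)=u$. Lemma \ref{le:gap}(b) gives $D=0$, so $Y=U'(X_T+H)\in(a,b)$. A martingale with strictly positive terminal value is strictly positive. Applying this to $R-a$, and to $b-R$ if $b<\infty$, we see that $R$ takes values in $(a,b)$. By Lemma \ref{le:gap}(c), $K_T=0$ and $N$ is a $\Q$-martingale. Hence \eqref{eq:foc} holds, and \eqref{eq:triple} is a regular solution.

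Conversely, take a regular solution and put $Y=R_T$. By \eqref{eq:Jfinite} we may use \eqref{eq:gap}, whose right side vanishes. Thus $\E[U(X_T+H)]=J(Y)\ge u$, and $\pi$ is optimal.

For uniqueness, fix one minimizer $Y$ of $J$. The strategy of any regular solution is optimal, so the first paragraph gives $R_T=Y$ and $X_T=I(Y)-H$. This determines $R$, $q$, $L$ and $N_t=\E_t^\Q[X_T-x_0-L_T]$. It therefore determines $\pi$, $X$, $\zeta$ and $M$.
\end{proof}

The condition $T<T^*$ enters the existence proof only through the next lemma.

\begin{lemma}\label{le:super}
Let $T<T^*$ and $y\in(a,b)$. There are $w\in C^{1,2}([0,T]\times\R)$ and constants $C,\varepsilon>0$ with the following properties.
\begin{enumerate}
\item[(a)] The function $w(t,\cdot)$ is increasing, $w(t,x)\le yx$, and $|w(T,x)|\to\infty$ as $|x|\to\infty$.
\item[(b)] $w_t+\sup_{r\ge0}\{\phi(r)w_x+\frac12r^2w_{xx}\}\le C$.
\item[(c)] $U(x)\le w(T,x)-\varepsilon|w(T,x)|+C$.
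\item[(d)] If $a=0$, then $U(x)/w(T,x)\to0$ as $x\to\infty$. If $\Lambda(\infty)<\infty$, then $w(T,x)\ge-Cx^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take
\[
w(t,x)=y\int_0^x\exp\big(-\operatorname{sgn}(s)\,k(t)\,\mu(|s|)\big)\dd s .
\]
The functions $k\in C^1[0,T]$ and $\mu\in C^1[0,\infty)$ are chosen below. They will satisfy $k,k',\mu'>0$, $\mu(0)=0$, and
\begin{gather}
\mu(z)-\mu(\vartheta z)\to0\quad\text{as }z\to\infty,\text{ for each }\vartheta\in(0,1),\label{eq:slow}\\
\limsup_{z\to\infty}\ \sup_{t\le T}\ \frac1{k'(t)\mu(z)}\Big(\rho(z)+\frac{\rho(z)^2}{2k(t)\,z\mu'(z)}\Big)<1 .\label{eq:crit}
\end{gather}
Write $z=|x|$. Then $w_x>0$ and $w_{xx}=-k\mu'(z)w_x<0$. Since $w(t,0)=0$ and $w_x(t,0)=y$, we have $w\le yx$.

We first show that \eqref{eq:slow} and \eqref{eq:crit} imply (b). For $z>0$, the monotonicity of $\phi$ and $\rho$ gives $\phi(r)\le z\rho(z)+\rho(z)r$ for all $r\ge0$. Hence
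\begin{equation}\label{eq:ham}
\sup_{r\ge0}\Big\{\phi(r)w_x+\frac12r^2w_{xx}\Big\}\le z\,w_x\Big(\rho(z)+\frac{\rho(z)^2}{2k\,z\mu'(z)}\Big).
\end{equation}
On the other hand, for either sign of $x$ and any $\vartheta\in(0,1)$,
\[
-w_t(t,x)=k'\int_0^z\mu(s)\,w_x(t,s\operatorname{sgn}x)\dd s
\ge k'(1-\vartheta)\,z\,\mu(\vartheta z)\,e^{-k(\mu(z)-\mu(\vartheta z))}\,w_x(t,x).
\]
As $\vartheta$ is arbitrary, \eqref{eq:slow} gives $-w_t\ge(1-o(1))\,k'\mu(z)\,z\,w_x$ as $z\to\infty$, uniformly in $t$. By \eqref{eq:crit} and \eqref{eq:ham}, the left side of (b) is nonpositive for large $z$. It is always at most $\kappa^2w_x/(2k\mu'(z))$, which is locally bounded. This proves (b).

\emph{Case 1: $\Lambda(\infty)=\infty$.} Here $\rho>0$ everywhere, and $T^*>0$ forces $a=0$ and $b=\infty$. Choose $c>2$ and $\delta>0$ with $c(T+\delta)<2T^*$. Put
\[
k(t)=\sqrt{c(t+\delta)},\qquad\mu(z)=\sqrt{\Lambda(z)}\quad(z\ge2),
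\]
and extend $\mu$ to a $C^1$ function with $\mu(0)=0$ and $\mu'>0$. For large $z$ we have $\mu(z)-\mu(\vartheta z)\le\kappa^2\log(1/\vartheta)/\mu(z)$, which gives \eqref{eq:slow}. Since $z\mu'=\rho^2/(2\mu)$, the expression in \eqref{eq:crit} equals
\[
\frac{\rho(z)}{k'\mu(z)}+\frac1{kk'} .
\]
It tends to $2/c<1$, uniformly in $t$. As $\mu(z)=O(\sqrt{\log z})$, we have $w(T,\infty)=\infty$. Finally, $k(T)<\sqrt{2T^*}$. By \eqref{eq:Tstar}, the ratio $U'(x)/w_x(T,x)$ therefore tends to $0$ as $x\to\infty$ and to $\infty$ as $x\to-\infty$.

\emph{Case 2: $\Lambda(\infty)<\infty$.} Here $\rho(z)\to0$. Choose $\delta>0$ with $[ye^{-\delta},ye^\delta]\subset(a,b)$, and put $k(t)=1+t$ and $m=\delta/(1+T)$. Let
\[
\mu'(z)=\frac{\rho(z)^2}{mz}+\frac1{z^2}\qquad(z\ge z_1),
\]
where $z_1$ is so large that the integral over $[z_1,\infty)$ is less than $m$. Extend $\mu'$ to a positive continuous function on $[0,\infty)$ with total integral $m$. Then \eqref{eq:slow} holds, and the left side of \eqref{eq:crit} is at most $\frac12$. Moreover, $w_x(T,\cdot)$ takes values in $[ye^{-\delta},ye^\delta]$.

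In both cases
\[
\limsup_{x\to\infty}\frac{U'(x)}{w_x(T,x)}<1<\liminf_{x\to-\infty}\frac{U'(x)}{w_x(T,x)},
\]
and the limit on the left is zero if $a=0$. Integration gives (c) and the first claim in (d). The second claim in (d) follows from the bound on $w_x(T,\cdot)$ in Case 2.
\end{proof}

Let $\pi\in\cA_b$. By It\^o's formula and Lemma \ref{le:super}(b), $w(t,X_t+h)-Ct$ is a bounded supermartingale. Using parts (a) and (c) of the lemma, we obtain
\begin{equation}\label{eq:apriori}
\E_t[w(T,X_T+H)]\le yX_t+C_y,\qquad\E_t[U(X_T+H)]\le yX_t+C_y .
\end{equation}
This holds for every $y\in(a,b)$ and the corresponding $w$. The constant $C_y$ depends on neither $\pi\in\cA_b$ nor $t$.

\begin{proof}[Proof of Theorem \ref{th:exist}]
We begin with the last sentence of the theorem. In case (i), $\phi$ is bounded, so $\Lambda(\infty)<\infty$, as in case (ii). In case (iv), $|\log U'(x)|\ge\gamma|x|-C$, while $\Lambda(z)\le\kappa^2\log z$. So $T^*=\infty$ in all three cases. Note also that (iv) implies (iii).

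\medskip\noindent\textbf{Proof of (a).}
By \eqref{eq:apriori} and Proposition \ref{pr:classes}, $u=u_b<\infty$. Take $Y$ with $J(Y)=u$, and take $\pi^n\in\cA_b$ with $\E[U(X^n_T+H)]\ge u-2^{-n}$. Objects that belong to $\pi^n$ carry the index $n$.

\emph{Step 1: the terminal wealth.} Fix one function $w$ from Lemma \ref{le:super}. Part (c) of that lemma and \eqref{eq:apriori} give the first of the bounds
\begin{equation}\label{eq:L1bound}
\sup_n\E|w(T,X_T^n+H)|<\infty,\qquad\sup_n\E|U(X_T^n+H)|<\infty .
\end{equation}
The second follows, because $U^+\le|w(T,\cdot)|+C$ and the expected utilities are bounded below. By Fatou's lemma, $\liminf_n|X^n_T|<\infty$ a.s.

Lemma \ref{le:gap}(b) gives $\E[D^n]\le2^{-n}$, so $D^n\to0$ a.s. Hence, almost surely, the nonnegative strictly convex function $x\mapsto\wt U(Y)+xY-U(x)$ vanishes at a finite accumulation point of $X_T^n+H$. It follows that
\begin{equation}\label{eq:terminal}
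Y\in(a,b)\quad\text{and}\quad X_T^n+H\to I(Y)\quad\text{a.s.}
\end{equation}
For any other maximizing sequence in $\cA$, Lemma \ref{le:gap}(b) shows that $D\to0$ in $L^1$. Its terminal wealth therefore converges to $I(Y)-H$ in probability.

\emph{Step 2: a pathwise bound.} The martingale $R_t=\E_t[Y]$ takes values in $(a,b)$, and $\E[YL_T]=\alpha(Y)<\infty$. By \eqref{eq:gap}, the random variable
\[
\Gamma=\sum_n(D^n+YK_T^n)
\]
is integrable. Let $\Gamma_t=\E_t[\Gamma]$, a continuous martingale. Since $N^n$ is a $\Q$-martingale and $L$ is nondecreasing, $\E_t[YX_T^n]\ge R_tX_t^n-\E_t[YK_T^n]$. Using $\wt U\ge0$, we get
\[
\E_t[U(X_T^n+H)]=\E_t\big[\wt U(Y)+Y(X_T^n+H)-D^n\big]\ge R_t(X^n_t-h)-\Gamma_t .
\]
Comparison with \eqref{eq:apriori} yields, for each $y\in(a,b)$,
\begin{equation}\label{eq:pathwise}
(R_t-y)X_t^n\le\Gamma_t+hR_t+C_y\qquad\text{for all $n$ and $t$, a.s.}
\end{equation}
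Choose strictly monotone sequences $a_j\downarrow a$ and $b_j\uparrow b$ with $a_1<R_0<b_1$, and put
\[
\tau_j=\inf\{t:R_t\notin(a_j,b_j)\ \text{or}\ \Gamma_t+L_t\ge\Gamma_0+j\}\wedge T .
\]
Almost surely, $\tau_j=T$ for all large $j$. Applying \eqref{eq:pathwise} with $y=a_{j+1}$ and with $y=b_{j+1}$ bounds $|X^n|$ on $[0,\tau_j]$ by a constant that does not depend on $n$. The same is true of $K^n$, because $R_tK_t^n\le\Gamma_t$. By \eqref{eq:decomp}, there are constants $C_j\ge1$ with $|N^n|\le C_j$ on $[0,\tau_j]$. Hence
\[
\sup_n\E^\Q\int_0^{\tau_j}|\pi_t^n|^2\dd t\le C_j^2 .
\]

\emph{Step 3: the limit.} The sequence $(\pi^n)$ is bounded in the Hilbert space of processes with squared norm
\[
\sum_j2^{-j}C_j^{-2}\,\E^\Q\int_0^{\tau_j}|\pi_t|^2\dd t .
\]
By Mazur's lemma, there are convex combinations $\bar\pi^n$ of $\pi^n,\pi^{n+1},\dots$ that converge to some $\pi$, in this norm and $\mathrm{d}\P\times\mathrm{d}t$-a.e. Let $\bar X^n$, $\bar N^n$ and $\bar K^n$ be the same convex combinations of the $X^k$, $N^k$ and $K^k$. Then $\int_0^T|\pi_t|^2\dd t<\infty$ a.s., and $\bar N^n\to N=\int\pi\dd W^\Q$ uniformly in probability. Since $\Gamma<\infty$, we also have $\bar K_T^n\to0$ a.s. Convexity, lower semicontinuity and Fatou's lemma give
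\[
0\le\int_0^T\big(G(t,\pi_t)+G^*(t,q_t)-q_t\cdot\pi_t\big)\dd t\le\liminf_n\bar K_T^n=0 .
\]
Thus $q_t\in\partial G(t,\pi_t)$, and $G(t,\pi_t)=q_t\cdot\pi_t-G^*(t,q_t)$ is integrable in time. So $\pi$ is a strategy. Its wealth satisfies
\begin{equation}\label{eq:limit}
X=x_0+N+L=\lim_n\bar X^n\qquad\text{uniformly in probability.}
\end{equation}
By \eqref{eq:terminal}, $X_T+H=I(Y)$. Hence \eqref{eq:foc} holds, and \eqref{eq:triple} solves the FBSDE. By \eqref{eq:L1bound} and Fatou's lemma, $U(X_T+H)$ is integrable. So is $Y(X_T+H)=U(X_T+H)-\wt U(Y)$. The solution is therefore integrable.

\medskip\noindent\textbf{Proof of (b).}
It suffices to show that $\pi\in\cA$ and that the variables $U(X_T^n+H)^+$ are uniformly integrable. Fatou's lemma then gives $\E[U(X_T+H)]\ge u$, so $\pi$ is optimal. By Lemma \ref{le:gap}(c), $N$ is then a $\Q$-martingale, so the solution is regular. Uniqueness follows from Theorem \ref{th:char}.

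In case (i), we use $U(x)\le U'(0)x$ and $\cA_b\subset\cA_2$ to get
\[
u-1\le U'(0)\Big(x_0+h+CT-c\,\E\int_0^T|\pi_t^n|^2\dd t\Big).
\]
So $(\pi^n)$ is bounded in $L^2(\mathrm{d}\P\times\mathrm{d}t)$. By Fatou's lemma, $\pi\in\cA_2\subset\cA$. Also, $(X_T^n)^+\le|x_0|+CT+|\int_0^T\pi^n\dd W|$ is bounded in $L^2$, which gives the uniform integrability.

In cases (ii) and (iii) we have $a=0$. Uniform integrability follows from \eqref{eq:L1bound} and Lemma \ref{le:super}(d). Put $p=1$ in case (ii). In both cases $\Phi(z)/z^p\to\infty$, and $\E[\Phi(\xi^n)]$ is bounded by \eqref{eq:L1bound}. Hence $\xi^n\to\xi$ in $L^p$.

In case (ii), Lemma \ref{le:super}(d) and \eqref{eq:apriori} give $X^n_t\ge-C(1+\E_t[\xi^n])$. By \eqref{eq:limit}, the same inequality holds for $X$ and $\xi$. So $\pi\in\cA$ by Lemma \ref{le:tail}.

In case (iii), each $X^n$ satisfies \eqref{eq:lower}, and $\xi^n\to\xi$ in $L^1(\Q^0)$. By \eqref{eq:limit}, $X$ satisfies \eqref{eq:lower} as well. So $\pi\in\cA$ by \eqref{eq:holder} and Lemma \ref{le:tail}. This also settles case (iv).

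\medskip\noindent\textbf{Proof of (c).}
Case (i) was treated above, so assume (iv). The wealth $X=x_0+N+L$ is a $\Q$-submartingale. For every stopping time $\tau\le T$, we therefore have
\[
\E_\tau[U(X_T+H)]=\E_\tau[\wt U(Y)+Y(X_T+H)]\ge\E_\tau[\wt U(Y)+Y(X_\tau-h)]\ge U(X_\tau-h).
\]
By (iv), $U(x)$ is a strictly increasing concave function of $-e^{-\gamma x}$, and $e^{\gamma z}\le C(1+\Phi(z))$. So $e^{-\gamma(X_T+H)}$ is integrable, and Jensen's inequality gives
\[
\E_\tau\big[e^{-\gamma(X_T-X_\tau)}\big]\le e^{2\gamma h}.
\]
By \eqref{eq:holder}, $\E^0_\tau[(X_T-X_\tau)^-]\le C$, with $C$ independent of $\tau$.

By \eqref{eq:lower}, both $X$ and $N^0\ge X-x_0$ are bounded below by a $\Q^0$-martingale. Hence they are $\Q^0$-supermartingales, and $K^0_T\in L^1(\Q^0)$. It follows that
\[
0\le X_\tau-\E_\tau^0[X_T]\le C,\qquad \E^0_\tau|X_T-X_\tau|\le2C .
\]
So $X$ is of class (D) under $\Q^0$, and $N^0$ is a $\Q^0$-martingale. Therefore $\E^0_\tau[K_T^0-K_\tau^0]\le C$ and $\E^0_\tau|N_T^0-N_\tau^0|\le3C$. This means that $N^0$ is a BMO martingale under $\Q^0$. The quadratic variation of a continuous BMO martingale has moments of all orders \cite[Chapter 2]{Ka}. Hence $\int_0^T|\pi_t|^2\dd t\in L^2(\Q^0)\subset L^1(\P)$.
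\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Since $T^*<\infty$, we have $\Lambda(\infty)=\infty$. The coefficients are constant, so $\phi$ is concave. It is also unbounded, and hence an increasing bijection of $[0,\infty)$. Fix $z_0\ge1$ and numbers $T_0,T_1$ with
\[
T^*<T_0<T<T_1<T^2/T_0 .
\]
For a large level $z>z_0$, put
\[
\beta=\sqrt{2\Lambda(z)/T_1},\qquad r(v)=\phi^{-1}(\beta v)\ge\beta v/\kappa .
\]
Thus $r(v)$ is the size of the exposure needed to earn the drift $\beta v$. The limits below refer to $z\to\infty$, so that $\beta\to\infty$.

\emph{Step 1: an integral.} Let $r_0=r(z_0)$ and $r_1=r(z)$. The substitution $v=\phi(s)/\beta$ and integration by parts give
\[
\Sigma:=\int_{z_0}^z\frac{2v}{r(v)^2}\dd v=\frac1{\beta^2}\int_{r_0}^{r_1}\frac{\mathrm{d}(\phi(s)^2)}{s^2}
=\frac{\rho(r_1)^2-\rho(r_0)^2+2\Lambda(r_1)-2\Lambda(r_0)}{\beta^2}.
\]
For large $z$ we have $r_0\ge1$ and $r_1\ge z$. For $s\le r_0$ we have $\rho(s)\le\min(\kappa,\beta z_0/s)$. Splitting the integral at $s=\beta$ gives $\Lambda(r_0)\le\kappa^2\log\beta+z_0^2/2$. Therefore
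\begin{equation}\label{eq:Sigma}
\Sigma\ge T_1-o(1).
\end{equation}

\emph{Step 2: the strategy.} For each $v\ge0$ there is a vector of length at most $r(v)$ at which $G\le-\beta v$. Interpolate such vectors linearly along a fine grid of $[0,z]$. Since $G$ is convex and $r$ is continuous, we obtain a Lipschitz map $\varpi:[0,z]\to\R^d$ with
\[
\varpi(0)=0,\qquad G(\varpi(v))\le-\beta v\ \text{ on }[0,z],\qquad|\varpi(v)|^2\le(1+\beta^{-1})\,r(v)^2\ \text{ on }[z_0,z].
\]
For either choice of sign, let $V$ solve
\[
\mathrm{d}V_t=\pm\big(\beta V_t\dd t+\varpi(V_t)\dd W_t\big),\qquad V_0=z_0,
\]
stopped at the time $\tau$ at which it reaches $z$. We set $\tau=\infty$ if it does not reach $z$. The process $V$ stays positive, because $\varpi$ is Lipschitz and $\varpi(0)=0$. The strategy $\pi_t=\varpi(V_t)\mathbf 1_{\{t\le\tau\}}$ is bounded, and its wealth satisfies
\begin{equation}\label{eq:XV}
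X\ge x_0\pm(V-z_0).
\end{equation}
In particular, $\pi\in\cA_2$.

\emph{Step 3: the level $z$ is rarely reached.} Put $\ell=\beta^{3/2}$, and define $f$ on $[0,z]$ by
\[
f(0)=0,\qquad f'(v)=\exp\Big(\ell\int_{z_0}^{v\vee z_0}\frac{2s}{r(s)^2}\dd s\Big).
\]
Then $f''=0$ on $(0,z_0)$ and $\frac12r^2f''=\ell vf'$ on $(z_0,z)$. In particular, $vf''\le\vartheta f'$ with $\vartheta=2\ell\kappa^2/\beta^2\to0$. Integrating this inequality gives $vf'\le(1+\vartheta)f$.

Since $f'$ is Lipschitz, It\^o's formula applies. The drift of $f(V)$ is at most
\[
\big(\beta+(1+\beta^{-1})\ell\big)Vf'(V)\le(1+o(1))\,\ell f(V).
\]
Hence $f(z)\P(\tau\le T)\le z_0e^{(1+o(1))\ell T}$. On the other hand, $f(z)\ge ze^{\ell\Sigma}/(1+\vartheta)$. We now use \eqref{eq:Sigma}, $T_1>T$ and $\ell/\beta\to\infty$. For large $z$ they give
\begin{equation}\label{eq:rare}
z\,\P(\tau\le T)\le\tfrac12z_0e^{-\beta T}.
\end{equation}
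The process $e^{\mp\beta(t\wedge\tau)}V_t$ is a bounded martingale. For the upper sign this yields $z_0\le e^{-\beta T}\E[V_T]+z\P(\tau\le T)$. For the lower sign it yields $\E[V_T]\le z_0e^{-\beta T}+z\P(\tau\le T)$. By \eqref{eq:rare},
\begin{equation}\label{eq:means}
\E[V_T]\ge\tfrac12z_0e^{\beta T}\quad\text{(upper sign)},\qquad\E[V_T]\le2z_0e^{-\beta T}\quad\text{(lower sign)}.
\end{equation}

\emph{Step 4: the value.} Since $T^*<T_0$, there is a sequence $x_j$, tending to $+\infty$ or to $-\infty$, with
\[
|\log U'(x_j)|\le\sqrt{2T_0\Lambda(|x_j|)} .
\]
Use the upper sign in the first case and the lower sign in the second. Put $c=x_0-h\mp z_0$ and $z=|x_j-c|$. Then $\Lambda(z)-\Lambda(|x_j|)\to0$. As $T^2/T_1>T_0$, we get
\begin{equation}\label{eq:wins}
\beta T-|\log U'(x_j)|\to\infty .
\end{equation}
By concavity, $U(c\pm v)\ge U(c)\pm U'(x_j)v$ for $0\le v\le z$. So \eqref{eq:XV} gives
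\[
u\ge U(c)\pm U'(x_j)\,\E[V_T].
\]
For the upper sign, \eqref{eq:means} and \eqref{eq:wins} show that $u=\infty$. For the lower sign they show that $u\ge U(x_0-h+z_0)$, where $z_0\ge1$ is arbitrary. Since always $u\le U(\infty)$, we conclude in both cases that $u=U(\infty)$, whatever the initial capital.

Finally, suppose that an integrable solution exists, and put $Y=R_T>0$. By \eqref{eq:Jfinite}, $\E[\wt U(Y)]$ and $\alpha(Y)$ are finite. The penalty $\alpha(Y)$ does not depend on the initial capital. The inequality $u\le J(Y)$, applied with initial capital $x$, therefore gives
\[
U(\infty)\le\E[\wt U(Y)+Y(x+H)]+\alpha(Y)\qquad\text{for all }x\in\R .
\]
The right side tends to $-\infty$ as $x\to-\infty$, which is a contradiction. By Theorem \ref{th:char}, there is no optimal strategy either.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
The integral in \eqref{eq:test} equals $\Lambda(\infty)$. The first part is therefore Theorem \ref{th:exist}(a) together with case (ii).

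Suppose that $\Lambda(\infty)=\infty$. Then $\Lambda\in C^1$ and $\Lambda'>0$. Choose an odd function $f\in C^2(\R)$ with $f'>0$ and
\[
f(x)=\frac1x\int_x^{2x}\log\Lambda(s)\dd s\qquad\text{for large }x .
\]
Then $f(x)\to\infty$. Since $\Lambda(2x)\le\Lambda(x)+\kappa^2\log2$, we also have $f(x)^2/\Lambda(x)\to0$. The utility with $U'=e^{-f}$ thus satisfies (U) and the Inada conditions, and it has $T^*=0$. Theorem \ref{th:sharp} applies for every $T>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
For large $|x|$ we have $(\log U'(x))^2\ge\varepsilon^2(\log|x|)^2$, while $\Lambda(|x|)\le\kappa^2\log|x|$. Hence $T^*=\infty$. Case (iii) of Theorem \ref{th:exist} holds with $p=1+\varepsilon/2$, and uniqueness follows from Theorem \ref{th:char}.
\end{proof}

\end{document}
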